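# Sharp Limits for Gaussian Process Bandits with Deterministic Observations in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well a sample of a Gaussian process (GP) can be maximized from $n$ exact evaluations when the dimension $d$ is large. Let the kernel be $k(|x-y|^2/2)$, for instance squared exponential or Matérn with $\nu>1$, and let the domain be the unit cube. For every $\gamma>0$, throughout the range $d\ll n\le d^{2-\gamma}$, the best attainable expected value is
$$(1+o(1))\,\sqrt d\int_0^\infty\sqrt{k''(t)}\,dt .$$
A local method that does not know the kernel attains it. No policy does better, even with unlimited computation and arbitrary linear measurements. For $d\le n\le e^d$, the best value has order $\sqrt{d\ln(1+\ln n/\ln d)}$, with leading constant 1 when $n$ is superpolynomial. Consequently, reaching a fraction $\theta$ of the expected maximum takes $\exp(d^{\theta^2+o(1)})$ evaluations.

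## 1. Introduction

Suppose that $f$ is drawn from a GP prior on a domain $\mathcal D\subseteq\mathbb R^d$ and can be evaluated without error. After $n$ evaluations we must return a point $\hat x$, and we want the regret
$$\max_{\mathcal D}f-f(\hat x)$$
to be small. This is the standard model for tuning a deterministic simulator or configuring a solver. Such systems often have many parameters, so the dependence on $d$ decides whether a method is usable.

For fixed $d$, the regret can vanish very quickly. De Freitas, Smola and Zoghi (2012) proved an eventual rate of $\exp(-\tau n/(\ln n)^{d/4})$ for a branch and bound algorithm. Fast rates were later obtained by Kawaguchi et al. (2015) and, for Brownian motion, by Grill et al. (2018). These results concern a search that has had time to cover its domain. On the unit cube, the first cover used by branch and bound already has $e^{\Omega(d\ln d)}$ points.

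Practice operates far below this budget. Successful methods assume low-dimensional structure (Wang et al., 2016), lengthen the length scale (Hvarfner et al., 2024), or search locally (Eriksson et al., 2019). Wu et al. (2023) observed that local search finds surprisingly high values of high-dimensional GP samples. Would an ideal global policy do much better? This is an instance of the average-case complexity question for global optimization raised by Wasilkowski (1992); see also (Vazquez & Bect, 2011). Exact high-dimensional Bayes regret has recently been computed in a model with linear rewards (Singhvi et al., 2026), but we know of no such result for the usual kernels.

We answer the question for isotropic kernels. The optimal value grows like $\sqrt n$ until $n$ is of order $d$. It then reaches a plateau, on which local search is asymptotically Bayes optimal and nearly $d^2$ evaluations achieve no more than a large multiple of $d$. At much larger budgets it rises again, at an iterated logarithmic rate.

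The closest earlier work concerns spin glasses. The restriction of $f$ to a sphere is a mixed spherical spin glass, and the height of our plateau is the *algorithmic threshold* of that model. The constant, and the idea of reaching it by orthogonal steps, come from Subag (2021), El Alaoui et al. (2021) and Sellke (2024). Huang and Sellke (2023; 2025) proved that this threshold is optimal among algorithms whose output depends on the objective with a dimension-free Lipschitz constant. Gamarnik et al. (2020) obtained obstructions for low-degree algorithms. A policy that globally maximizes an acquisition function, or solves the Bellman equation, has no reason to satisfy such conditions. Our main contribution is to prove optimality under a restriction on the number of observations alone.

A threshold for unrestricted query algorithms was known for a Gaussian field on a binary tree (Addario-Berry & Maillard, 2020). Benning and Döring (2024) showed that gradient span methods have deterministic limits on isotropic fields. To our knowledge, neither the matching upper bound for all policies nor the law at large budgets was known.

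## 2. Gaussian process bandits

### 2.1. Gaussian processes

Let $f\sim\mathrm{GP}(0,\kappa)$ on $\mathbb R^d$, where
$$\kappa(x,y)=k\big(|x-y|^2/2\big),\qquad k(t)=\int_0^\infty e^{-st}\varrho(ds),\tag{1}$$
and $\varrho$ is a probability measure that does not depend on $d$. Every continuous isotropic correlation function that is valid in all dimensions has this form (Schoenberg, 1938). We assume that
$$\int(s^{1+a}+s^{-a})\,\varrho(ds)<\infty\quad\text{for some }a>0.\tag{2}$$
Then $f$ has $C^1$ paths. The assumption covers the squared exponential and rational quadratic kernels, and Matérn kernels with $\nu>1$. We write $K=-k'$, a positive, strictly decreasing function with $K(0)<\infty$.

### 2.2. The optimal value

A policy chooses $n$ points of $\mathcal D$ adaptively, observes $f$ there, and returns $\hat x\in\mathcal D$. It may be randomized, and it knows the prior. Put
$$V(n)=\sup_{\text{policies}}\mathbb E f(\hat x).$$
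The optimal expected regret is $\mathbb E\max_{\mathcal D}f-V(n)$.

We also consider policies for which each observation is an arbitrary continuous linear functional of $f\in C^1(\mathbb R^d)$, such as a value, a partial derivative or an integral. Their optimal value is $V^{\rm lin}(n)\ge V(n)$.

### 2.3. Our algorithm

Algorithm 1 averages gradients over a sphere around the current point. It moves along the part of this average that is orthogonal to all directions used so far, and then shrinks the sphere. It adapts the spin glass algorithms cited above to stationary kernels.

---
**Algorithm 1** Shrinking Sphere Ascent

Input: numbers $t_1>\dots>t_J>t_{J+1}=0$ and an integer $m$. Set $x\leftarrow0$ and $S\leftarrow\{0\}$.

**for** $j=1,\dots,J$:

- **Sample the sphere.** Draw uniformly random orthonormal vectors $v_1,\dots,v_m\in S^\perp$ and add them to the subspace $S$. Compute $G=\frac1m\sum_l\nabla f(x+\sqrt{t_j}\,v_l)$.
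- **Step.** Let $Y_j$ be the projection of $G$ on $S^\perp$. Set $x\leftarrow x+\sqrt{t_j-t_{j+1}}\;Y_j/|Y_j|$ and add $Y_j$ to $S$.

**return** $x$

---

Since observations are exact, finite differences give each gradient to any accuracy from $d+1$ values. The total cost is $Jm(d+1)$ evaluations.

## 3. Analysis

Write $\alpha=\ln n/\ln d$, so that $n=d^\alpha$. The starting point is that the posterior variance $\sigma^2$ can fall appreciably only on a small set. All proofs are in the appendix.

**Proposition 1 (Variance Bound)** *Let $\varrho$ have mass at most 1 and support in $[s_0,s_1]\subset(0,\infty)$. Let $d$ be large, $d\le n\le e^d$ and $1/(2\sqrt n)\le\eta\le1/2$. After at most $n$ linear measurements, the set $E=\{x:\kappa(x,x)-\sigma^2(x)>\eta^2\}$ can be covered*

*(a) by $8n^2$ balls of radius $C\sqrt{\ln n}$;*

*(b) by $e^{Cd}$ balls of squared radius $C(\alpha\ln(3\alpha)+\ln(1/\eta))$.*

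*Here $C$ depends only on $s_0$ and $s_1$.*

### 3.1. The optimal value at each budget

For $0<R\le\infty$ define
$$A(R)=\sup\Big\{\int_0^{R^2}y(t)\,dt\ :\ y\ge0,\ \int_t^{R^2}y^2\le K(t)\ \text{ for all }t\in[0,R^2)\Big\}.\tag{3}$$
We will see that $A(\infty)=\int_0^\infty\sqrt{k''(t)}\,dt<\infty$.

**Theorem 2** *Let the kernel satisfy (1) and (2), and let $d\to\infty$. The following statements hold for both $V$ and $V^{\rm lin}$.*

1. *Let $\mathcal D$ be a ball of fixed radius $R$, or let $\mathcal D$ be $[-\frac12,\frac12]^d$ or $\mathbb R^d$ and put $R=\infty$. If $n/d\to\infty$ and $n\le d^{2-\gamma}$ for a fixed $\gamma>0$, then*
$$V(n)=(A(R)+o(1))\sqrt d .$$
*Algorithm 1 attains this value.*

2. *Let $\mathcal D$ be $[-\frac12,\frac12]^d$ or $\mathbb R^d$. Up to factors depending only on the kernel,*
$$V(n)\asymp\begin{cases}\sqrt n,&2\le n\le d,\\ \sqrt{d\ln(1+\alpha)},&d\le n\le e^d.\end{cases}$$
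*If $n\le e^d$ and $\alpha\to\infty$, then $V(n)=(1+o(1))\sqrt{d\ln\alpha}$.*

**Corollary 3** *On the unit cube, $\mathbb E\max f=(1+o(1))\sqrt{d\ln d}$. For fixed $\theta\in(0,1)$, the least $n$ with $V(n)\ge\theta\,\mathbb E\max f$ is $\exp(d^{\theta^2+o(1)})$.*

**Remark 4** *Whatever its eventual rate, no algorithm has small expected regret on the cube before $\exp(d^{1-o(1)})$ evaluations. Yet every fixed fraction of the maximum can be reached with subexponentially many. Returning the best point of a grid or a random sample gives at most $\sqrt{2\ln n}$, and so needs $e^{\Omega(d\ln d)}$ evaluations for the same task.*

### 3.2. Remarks on the main theorem

#### 3.2.1. On the statement of Theorem 2

**A. The constant.** For finite $R$, let $t_*$ minimize $K(t)/(R^2-t)$ on $[0,R^2)$. Then
$$A(R)=\sqrt{(R^2-t_*)K(t_*)}+\int_0^{t_*}\sqrt{k''(t)}\,dt.\tag{4}$$
The limit $A(\infty)$ does not depend on the length scale.

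| Kernel | Squared exponential | Matérn 5/2 | Matérn 3/2 |
|---|---|---|---|
| $A(\infty)$ | $2$ | $4/\sqrt3$ | $\sqrt{2\pi}$ |

**B. Long length scales.** Finite $R$ describes a ball whose diameter is proportional to the length scale. For $k(t)=e^{-t}$, formula (4) gives $A(R)=R$ when $R\le1$, and $A(R)=2-e^{-(R^2-1)/2}$ otherwise.

**C. Scope of the upper bound.** It covers every acquisition function and every depth of lookahead. It also covers every method that uses $d^{1-\gamma}$ full gradients.

**D. Computation.** When $R=\infty$, Algorithm 1 can use equally spaced $t_j$ and needs no knowledge of the kernel. Our policy for superpolynomial budgets is economical only in evaluations, since it maximizes the posterior mean by exhaustive search.

#### 3.2.2. Outline of the proof of Theorem 2

The main difficulty is the upper bound in part 1. The query points may span $\mathbb R^d$, so there is no unexplored subspace in which to use rotational symmetry.

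We first construct growing subspaces, of dimension $o(d)$, that capture almost everything the policy has learned. This is a weak regularity argument in the manner of Frieze and Kannan (1999). Fix a point $x$, and let $t$ be its squared distance from the current subspace. The policy then effectively knows only a smoothed version of $f$ near $x$, whose gradient has total variance $dK(t)$.

Next, suppose that during some period $t$ falls by $\delta$ and the policy learns an amount $dy^2$ of this gradient variance. We show that the posterior mean at $x$ rises by at most $y\sqrt{\delta d}+o(\sqrt d)$. The proof uses the PAC-Bayesian method, which has been applied to random matrices and tensors (Catoni & Giulini, 2017; Zhivotovskiy, 2024; Aden-Ali, 2025). We perturb $x$ by a complex Gaussian vector, which leaves the posterior mean unchanged on average and gives the sharp constant. Summing over periods produces the program (3).

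For part 2, we chain over the sets of Proposition 1. The matching policy learns $f$ on a sphere whose squared radius is proportional to $\alpha$.

## 4. Discussion

In high dimension, the benefit of deterministic observations is mainly local. They allow gradients to be computed, and a bounded number of gradients yields almost everything that $d^{2-\gamma}$ evaluations can yield. A leading-order improvement at these budgets must therefore come from a different prior, such as one with low-dimensional structure.

The results are asymptotic, and our error terms decay slowly. We have the order, but not the constant, when $n$ is proportional to $d$ and when $n=d^\alpha$ with fixed $\alpha\ge2$. Part 2 shows that on the cube the plateau ends at some polynomial budget. Locating that budget remains open.

## Appendix: Proofs

### A.1. Preliminaries

Let $H$ be the real Hilbert space of complex functions $h\in L^2(\varrho\otimes\mathcal N(0,I_d))$ with $h(s,-g)=\overline{h(s,g)}$. Put $\omega=\sqrt s\,g$ and, for $t\ge0$,
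$$\phi(x;t)=\exp(\mathrm i\,\omega\cdot x-st/2),\qquad\phi(x)=\phi(x;0).$$
Then $\langle\phi(x),\phi(y)\rangle=\kappa(x,y)$, so we may take $f(x)=W(\phi(x))$ for an isonormal process $W$ on $H$. Translation by $y$ acts on $H$ as the isometry of multiplication by $\phi(y)$.

Each measurement has the form $W(h)$. We may assume that none is redundant. Gram–Schmidt then gives orthonormal $e_1,\dots,e_n$, where $e_i$ is determined by the history $\mathcal F_{i-1}$, and $\xi_i=W(e_i)$ is standard normal and independent of $\mathcal F_{i-1}$. We call such a sequence *predictable*. The policy's own randomness is included in $\mathcal F_0$.

For an integer interval $I=(a,b]$, let $P_I$ project on the span of $(e_i)_{i\in I}$, and put
$$\mu_I=\sum_{i\in I}\xi_ie_i,\qquad\mu_I(x)=\langle\mu_I,\phi(x)\rangle.$$
Write $P_b$ and $\mu_b$ when $a=0$. The posterior is Gaussian, with mean $\mu_b(x)$ and variance $\kappa(x,x)-\|P_b\phi(x)\|^2$. Hence
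$$\mathbb Ef(\hat x)=\mathbb E\mu_n(\hat x),\qquad|\mu_b(x)|\le|\xi|\,\|P_b\phi(x)\|\le|\xi|.\tag{5}$$
In particular $V^{\rm lin}(n)\le\sqrt n$. By Cauchy–Schwarz, an event of probability $O(1/n)$ contributes $O(1)$ to $\mathbb E\sup\mu_n$.

The Hermite expansion in $g$ splits $\phi(z)$ into orthogonal parts $\phi^{(l)}(z)$, with
$$\langle\phi^{(l)}(z),\phi^{(l)}(z')\rangle=\int e^{-s(|z|^2+|z'|^2)/2}\,\frac{(s\,z\cdot z')^l}{l!}\,\varrho(ds).\tag{6}$$
We write $\phi^{<p}$ and $\phi^{\ge p}$ for the corresponding sums.

In Sections A.2–A.4, $\varrho$ has mass at most 1 and support in $[s_0,s_1]$. There, constants $C$ depend only on $s_0,s_1$, and $d$ is large. Random nets and subspaces are built greedily from countable dense sets, so they are measurable.

### A.2. Proof of Proposition 1

We have $E=\{x:\|P\phi(x)\|>\eta\}$ for a projection $P$ of rank at most $n$.

(a) Take $R_0=C\sqrt{\ln n}$ so that $k(R_0^2/2)\le\eta^2/(2n)$. The Gram matrix of $N$ points that are $R_0$-separated has norm at most $1+N\eta^2/(2n)$. If the points lie in $E$, then
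$$N\eta^2\le\sum_l\|P\phi(x_l)\|^2\le n+N\eta^2/2.$$
Thus $N\le8n^2$, and a maximal separated set gives the cover.

(b) If $\ln n\ge d^{1/8}$, then $\ln n=\alpha\ln d\le C\alpha\ln(3\alpha)$, and (a) suffices.

Otherwise, fix a ball $B$ from (a) and a nonempty finite set $\mathcal X\subseteq E\cap B$. Put $\beta=\sqrt d$ and choose a maximizer of
$$F(v)=\sum_{x\in\mathcal X}e^{-\beta|x-v|^2/2}.$$
It lies in $B$. Translate it to the origin, and let $z,z'$ be independent points of $\mathcal X$ with probabilities proportional to $e^{-\beta|x|^2/2}$. The inequality $F(v)\le F(0)$ says that
$$\mathbb Ee^{\beta z\cdot v}\le e^{\beta|v|^2/2}\quad\text{for all }v.$$
Let $p=\lceil40\alpha\rceil$. Since $|z'|\le2R_0$, this sub-Gaussian bound gives
$$\mathbb E|z\cdot z'|^{2p}\le(CpR_0^2/\beta)^p\le d^{-p/8}.$$
By (6), $|\langle\phi^{\ge p}(z),\phi^{\ge p}(z')\rangle|\le|s_1z\cdot z'|^p/p!\le C|z\cdot z'|^p$. Cauchy–Schwarz for the Hilbert–Schmidt inner product now yields
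$$\mathbb E\|P\phi^{\ge p}(z)\|^2\le\sqrt n\,\big(\mathbb E\langle\phi^{\ge p}(z),\phi^{\ge p}(z')\rangle^2\big)^{1/2}\le Cn^{-2}.$$
With probability at least $1/2$, therefore, $\|P\phi^{\ge p}(z)\|\le\eta/2$. On that event, since $z\in E$,
$$\eta^2/4\le\|\phi^{<p}(z)\|^2=\int\mathbb P\big(\mathrm{Poisson}(s|z|^2)<p\big)\varrho(ds)\le2^pe^{-s_0|z|^2/2}.$$
This forces $|z|\le r$, where $r^2=C(\alpha+\ln(1/\eta))$.

If $\mathcal X$ is $3r$-separated, a single point must then have probability at least $1/2$. Every point has probability at most $e^{2\beta R_0^2}/|\mathcal X|$, so $|\mathcal X|\le2e^{2\beta R_0^2}\le e^d$. Taking a maximal such set in each of the balls $B$ proves (b). ∎

### A.3. An upper bound for all budgets

**Lemma 5** *Let $\mathcal D=\mathbb R^d$, $d\le n\le e^d$ and $\Lambda=\ln(\alpha\ln(3\alpha))$. For each fixed integer $j_0\ge0$ and large $d$,*
$$V^{\rm lin}(n)\le(1+C2^{-j_0})\sqrt{d\,(\Lambda+C(j_0+1))}+C.$$

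*Proof.* Consider the integers $j\ge j_0$ with $2^{-j}\ge n^{-1/2}$. The set $\{x:\|P_{a+1}\phi(x)\|>2^{-j-1}\}$ is determined by $\mathcal F_a$. By Proposition 1(b), it has a net $\mathcal N_{a,j}$ of radius $2^{-j}/\sqrt{s_1}$ with
$$\ln|\mathcal N_{a,j}|\le\tfrac d2(\Lambda+C(j+1)).$$
Set $w_{j_0}=1$, and $w_j=2^{1-j}$ for $j>j_0$. For $I=(a,b]$ and $y\in\mathcal N_{a,j}$, each of the following fails with conditional probability at most $e^{-u}$ given $\mathcal F_a$.

- If $\|P_I\phi(y)\|\le w_j$, then $\mu_I(y)\le w_j\sqrt{2u}$.
- For all $|x-y|\le2^{-j}/\sqrt{s_1}$, we have $\mu_I(x)-\mu_I(y)\le2^{-j}(\sqrt d+\sqrt{2u})$.

The first is the exponential martingale inequality. For the second, given $\mathcal F_a$ the process $f-\mu_a$ is centered Gaussian, with increment variances at most $s_1|x-x'|^2$. By Sudakov–Fernique and Gaussian concentration, the supremum of its increments from $y$ over this ball has log moment generating function at most $\lambda2^{-j}\sqrt d+\lambda^24^{-j}/2$ for $\lambda\geq0$. Jensen's inequality transfers this bound to $\mu_I=\mathbb E[f-\mu_a\mid\mathcal F_b]$.

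Take $u=u_j=\frac d2(\Lambda+C'(j+1))$ with $C'$ large. Then all these statements hold together with probability at least $1-1/n$.

Fix $x$. Assign step $i$ to level $j>j_0$ if $2^{-j-1}<\|P_i\phi(x)\|\le2^{-j}$, and to level $j_0$ if $\|P_i\phi(x)\|>2^{-j_0-1}$. By (5), the unassigned steps contribute at most $|\xi|/\sqrt n$ to $\mu_n(x)$.

The steps of level $j$ form an interval $I=(a,b]$. The point $y\in\mathcal N_{a,j}$ nearest to $x$ satisfies $\|\phi(x)-\phi(y)\|\le2^{-j}$, so $\|P_I\phi(y)\|\le w_j$. This level therefore contributes at most $(w_j+2^{1-j})\sqrt{2u_j}$. Summing with $u_j\le(1+j-j_0)u_{j_0}$ proves the lemma. ∎

### A.4. The sharp upper bound

Fix $\gamma\in(0,1)$ and put $\varepsilon=d^{-\gamma/8}$. Consider any predictable sequence of length $n\le d^{2-\gamma}=\varepsilon^8d^2$, and let $R\le\ln d$. Put $\Delta=C\varepsilon\sqrt d\ln d$ with $C$ large. Except with probability $d^{-11}$,
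$$|\xi|^2\le2\varepsilon^8d^2\quad\text{and}\quad\max_i|\xi_i|\le\ln d.\tag{7}$$

For bounded $h\in H$, define a seminorm by
$$N_I(h)^2=\sum_v\|P_I(\mathrm i(\omega\cdot v)h)\|^2,$$
where $v$ runs over any orthonormal basis of $\mathbb R^d$. At $h=\phi(x)$, this is the variance of $\nabla f(x)$ explained during $I$. For disjoint intervals $I_l$,
$$\sum_lN_{I_l}(\phi(x;t))^2\le d\int se^{-st}\varrho(ds)=dK(t).\tag{8}$$

For a subspace $S\subseteq\mathbb R^d$, let $\Pi_S$ be the orthogonal projection on $S$. Let $Q_S$ be conditional expectation given $(s,\Pi_Sg)$, an orthogonal projection in $H$. Then
$$Q_S\phi(x;t)=\phi\big(\Pi_Sx;\ t+|x-\Pi_Sx|^2\big).$$

**Lemma 6 (Regularity)** *There are subspaces $\{0\}=S_0\subseteq\dots\subseteq S_n$, with $S_b$ determined by $\mathcal F_b$, such that for every interval $I\subseteq(0,b]$ and every $w=\phi(x;t)-Q_{S_b}\phi(x;t)$,*
$$|\langle\mu_I,w\rangle|\le\Delta,\qquad N_I(w)\le\Delta.$$
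*On the event (7), $\dim S_n\le\varepsilon^5d$.*

*Proof.* At time $b$, start from $S=S_{b-1}$. Suppose that some dyadic interval $I\subseteq(0,b]$ and some $w=\phi(x;t)-Q_S\phi(x;t)$ satisfy
$$\langle\mu_I,w\rangle^2+N_I(w)^2>\varepsilon^2d.$$
Then $x\notin S$. Add $x$ to $S$ and repeat until no such pair remains. The result is $S_b$. Every interval is a disjoint union of $O(\ln d)$ dyadic ones, which gives the two inequalities.

Let $w_1,\dots,w_r$ be the vectors responsible for the first $r$ additions of the entire run, and let $S$ be the subspace after them. The $w_l$ lie in the ranges of successive differences of nested projections $Q$. They are therefore orthogonal. Each has norm at most 1 and modulus at most 2.

Multiplication by $\sqrt s$ commutes with every $Q$, and $\Pi_{S^\perp}g$ is independent of $(s,\Pi_Sg)$. Hence the vectors $\mathrm i(\omega\cdot v)w_l$, for $l\le r$ and $v$ in an orthonormal basis of $S^\perp$, are also orthogonal. Their squared norms are at most $s_1$. The $r^2$ vectors obtained from a basis of $S$ have squared norms at most $4s_1$.

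Apply Bessel's inequality at each of the $O(\ln d)$ dyadic scales:
$$r\varepsilon^2d\le\sum_{l\le r}\ \sum_{I\text{ dyadic}}\big(\langle\mu_I,w_l\rangle^2+N_I(w_l)^2\big)\le C\ln d\,\big(|\xi|^2+n+r^2\big).$$
On (7), this is impossible for $r=\lfloor\varepsilon^5d\rfloor$, because $\varepsilon\ln d\to0$. ∎

Write $\Pi_b=\Pi_{S_b}$ and $Q_b=Q_{S_b}$.

**Lemma 7 (Increment Bound)** *With probability at least $1-d^{-10}$, the event (7) holds and, for all $I=(a,b]$, $|x|\le R$ and $0\le t\le R^2$,*
$$\langle\mu_I,\phi(x;t)\rangle\le|x-\Pi_ax|\;N_I(\phi(x;t))+\Delta.$$

*Proof.* Fix $I$, $t$, a number $\lambda>0$ and an $\mathcal F_a$-measurable point $y$. For $\zeta\in\mathbb C^d$ put
$$E_i(\zeta)=\int\overline{e_i}\;\phi(y;t)\,e^{\mathrm i\omega\cdot\zeta},$$
where the integral is over $(s,g)$. For real $z$, we have $E_i(z)=\langle e_i,\phi(y+z;t)\rangle$.

Let $\beta=\varepsilon^2d$. Let $\pi_z$ be the Gaussian law on $\mathbb C^d$ with mean $z\in\mathbb R^d$ whose $2d$ real coordinates are independent with variance $1/(2\beta)$. Then $\mathrm{KL}(\pi_z\|\pi_0)=\beta|z|^2$. For real $\omega,\omega'$,
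$$\int e^{\mathrm i\omega\cdot\zeta}d\pi_0=1,\qquad\int e^{\mathrm i\omega\cdot\zeta}\,\overline{e^{\mathrm i\omega'\cdot\zeta}}\,d\pi_0=e^{\omega\cdot\omega'/\beta}.\tag{9}$$
The bound $|E_i(\zeta)|\le e^{s_1|\operatorname{Im}\zeta|^2}$ justifies the uses of Fubini below, since $\beta>2s_1$. The first identity in (9) gives $\int E_i\,d\pi_z=E_i(z)$ and $\int E_i^2\,d\pi_z=E_i(z)^2$. Thus
$$\int(\operatorname{Re}E_i)^2d\pi_z=\tfrac12E_i(z)^2+\tfrac12\int|E_i|^2d\pi_z.$$

By the second identity, the last integral is the quadratic form of the kernel $e^X$, where $X=\omega\cdot\omega'/\beta$, evaluated at $\overline{e_i}\,\phi(y+z;t)$. Split this kernel as $1+X+(e^X-1-X)$. The first two parts give $E_i(z)^2$ and $|\nabla E_i(z)|^2/\beta$.

The third part has Hilbert–Schmidt norm at most $Cd/\beta^2$. Indeed, it is bounded by $X^2e^{|X|}$, and for independent $\omega,\omega'$,
$$\int X^8\le Cd^4/\beta^8,\qquad\int e^{4|X|}\le2(1-16s_1^2/\beta^2)^{-d/2}\le C.$$
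The $e_i$ are orthonormal and $|\phi|\le1$ pointwise, so this part contributes at most $C\sqrt n\,d/\beta^2\le C$ in total. Also $\sum_iE_i(z)^2\le1$. Writing $N=N_I(\phi(y+z;t))$, we obtain
$$\sum_{i\in I}\int(\operatorname{Re}E_i)^2d\pi_z\le\frac{N^2+C\beta}{2\beta}.\tag{10}$$

By predictability,
$$Z=\int\exp\Big(\sum_{i\in I}\big[\lambda\xi_i\operatorname{Re}E_i-\tfrac12\lambda^2(\operatorname{Re}E_i)^2\big]\Big)d\pi_0$$
has conditional mean 1. So $\ln Z\le\varepsilon^4d$ except with probability $e^{-\varepsilon^4d}$. The Donsker–Varadhan inequality $\int F\,d\pi_z\le\mathrm{KL}(\pi_z\|\pi_0)+\ln\int e^Fd\pi_0$, together with (10), then gives for all real $z$ simultaneously
$$\langle\mu_I,\phi(y+z;t)\rangle\le\frac{\beta(|z|^2+\varepsilon^2)}\lambda+\frac{\lambda(N^2+C\beta)}{4\beta}.\tag{11}$$

Whenever $\dim S_a\le\varepsilon^5d$, apply this to all $(y,t)$ in a $d^{-3}$-net of $\{y\in S_a:|y|\le R\}\times[0,R^2]$. Let $\lambda$ range over the powers of $1+\varepsilon$ in $[1,d]$. Including the choice of $I$, there are at most $\exp(C\varepsilon^5d\ln d)$ cases, so the union bound costs less than $d^{-11}$.

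For $|z|\le R$, the optimal $\lambda$ in (11) lies in $[1,d]$, since $N^2\le s_1d$. Hence the left side of (11) is at most
$$(1+\varepsilon)\sqrt{(|z|^2+\varepsilon^2)(N^2+C\varepsilon^2d)}\le|z|N+C(1+R)\varepsilon\sqrt d.$$
Finally take $z=x-\Pi_ax$ and round $(\Pi_ax,t)$ to the net. On (7), rounding changes both sides by $o(1)$. ∎

**Lemma 8** *With probability at least $1-d^{-10}$, we have $\sup_{|x|\le R}\mu_n(x)\le(A(R)+o(1))\sqrt d$. The $o(1)$ is uniform over predictable sequences and $R\le\ln d$. Moreover, $\mathbb E\sup_{\mathbb R^d}\mu_n\le(A(\infty)+o(1))\sqrt d$ when $d\le n\le d^{2-\gamma}$.*

*Proof.* Work on the event of Lemma 7 and fix $|x|\le R$. Put
$$t_b=|x-\Pi_bx|^2,\qquad\phi_b=Q_b\phi(x)=\phi(\Pi_bx;t_b).$$
The numbers $t_b\in[0,R^2]$ are nonincreasing. Let $\delta=1/\ln d$ and $J=\lfloor R^2/\delta\rfloor$. For $0\le j\le J$, the times with $t_b\in[j\delta,(j+1)\delta)$ form a block $[a_j,b_j]$. Larger $j$ means earlier times. Set
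$$I_j=(a_j,b_j],\qquad y_j=\big(N_{I_j}(\phi_{b_j})-\Delta\big)_+/\sqrt d,$$
with $y_j=0$ if the block is empty.

Since $|\Pi_{b_j}x-\Pi_{a_j}x|^2=t_{a_j}-t_{b_j}\le\delta$, Lemmas 6 and 7 give
$$\mu_{I_j}(x)\le\langle\mu_{I_j},\phi_{b_j}\rangle+\Delta\le\sqrt{\delta d}\,y_j+3\Delta.$$
At most $J$ steps lie in no $I_j$, and by (7) each contributes at most $\ln d$. As $J\le\ln^3d$,
$$\mu_n(x)\le\sqrt d\sum_{j=0}^J\sqrt\delta\,y_j+o(\sqrt d).\tag{12}$$

For nonempty blocks $l\ge j$, we have $\phi_{b_l}=Q_{b_l}\phi_{b_j}$. Lemma 6 therefore gives $\sqrt d\,y_l\le N_{I_l}(\phi_{b_j})$. By (8),
$$\sum_{l\ge j}y_l^2\le K(j\delta).$$
This extends to empty blocks because $K$ decreases. Hence the function equal to $y_j/\sqrt\delta$ on $[(j-1)\delta,j\delta)$ for $1\le j\le J$, and zero elsewhere, is feasible in (3). The sum in (12) is thus at most $A(R)+\sqrt{\delta s_1}$. This proves the first claim.

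For $x\in\mathbb R^d$, let $a$ be the last time with $\|P_a\phi(x)\|\le n^{-1/2}$. Then $|\mu_a(x)|\le|\xi|/\sqrt n$. If $a<n$, Proposition 1(a) for $P_{a+1}$ places $x$ in one of $8n^2$ balls determined by $\mathcal F_a$, each of radius at most $\ln d$. For each deterministic $a$ and each such ball, apply the first claim conditionally to $e_{a+1},\dots,e_n$ after a translation. The total failure probability is at most $8n^3d^{-10}=O(1/n)$, and $A(R)\le A(\infty)$. ∎

### A.5. Lower bounds

We return to a general kernel satisfying (1) and (2).

**Lemma 9** *In the setting of part 1 of Theorem 2, $\liminf V(n)/\sqrt d\ge A(R)$.*

*Proof.* Fix the parameters of Algorithm 1 and first run it with exact gradients on $\mathbb R^d$. Let $x_{j,l}$ be its query points, and let $S_j$ be its subspace when $Y_j$ is formed. Put $\psi_j=\frac1m\sum_l\sqrt s\,\phi(x_{j,l})$. The only observations used at stage $j$ are
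$$Y_j\cdot v=W(\mathrm i(g\cdot v)\psi_j),\qquad v\in S_j^\perp.$$
For $i\le j$, distinct query points of stages $i$ and $j$ have squared distance $2t_i$. Also $|\hat x-x_{i,l}|^2=2t_i$. So the Gram matrix of the $\psi_j$ is deterministic:
$$\langle\psi_i,\psi_j\rangle=K(t_{\min(i,j)})+\mathbf 1_{i=j}\,\frac{K(0)-K(t_j)}m.$$
Let $L$ be its lower triangular Cholesky factor, and let $\tilde\psi=L^{-1}\psi$.

The functions $\psi_1,\dots,\psi_j$ depend only on $(s,\Pi_{S_j}g)$. It follows that the vectors $\mathrm i(g\cdot v)\tilde\psi_j$, for $v$ in an orthonormal basis of $S_j^\perp$, are orthonormal and orthogonal to all earlier measurements. Their observed values form a conditionally standard Gaussian vector $\Xi_j$ in $S_j^\perp$. Since $Y_i\in S_j$ for $i<j$, the vector $\Xi_j$ is a positive multiple of $Y_j$. Thus $\hat x\cdot\Xi_j=\sqrt{t_j-t_{j+1}}\,|\Xi_j|$.

For $i\le j$ and $v\in S_j^\perp$, differentiating the kernel gives $\langle\mathrm i(g\cdot v)\psi_i,\phi(\hat x)\rangle=K(t_i)\,\hat x\cdot v$. With $b=L^{-1}(K(t_i))_{i\le J}$, formula (5) yields
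$$\mathbb Ef(\hat x)=\sum_jb_j\sqrt{t_j-t_{j+1}}\;\mathbb E|\Xi_j|.$$
As $d\to\infty$, $\mathbb E|\Xi_j|/\sqrt d\to1$. Set $K(t_0)=0$. As $m\to\infty$, both $b_j$ and the entries $L_{ij}$ with $i\ge j$ tend to $\sqrt{K(t_j)-K(t_{j-1})}$. The limiting value, divided by $\sqrt d$, is therefore
$$\sum_j\sqrt{(K(t_j)-K(t_{j-1}))(t_j-t_{j+1})}.\tag{13}$$

To choose the schedule, take $y$ feasible in (3), a finite $T<R^2$ and $c\in(0,1)$. Let $F(t)=c^2\int_t^Ty^2$ and $t_1=T$. If $K(t_j)<F(0)$, choose $t_{j+1}$ with $F(t_{j+1})=K(t_j)$. Otherwise set $t_{j+1}=0$ and stop. Since $F\le c^2K$, each nonfinal step multiplies $K(t_j)$ by at least $c^{-2}$, so the schedule is decreasing and finite. It satisfies
$$c^2\int_{t_{j+1}}^{t_j}y^2\le K(t_j)-K(t_{j-1}).$$
By Cauchy–Schwarz, (13) is at least $c\int_0^Ty$, which can be made arbitrarily close to $A(R)$. When $R=\infty$, equal spacings $\delta$ also suffice, since they make (13) at least $\int_\delta^{t_1}\sqrt{k''}$.

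It remains to implement the algorithm in $\mathcal D$. All query points and the output have norm $\sqrt{t_1}$, so they are interior to the ball of radius $R$. By isotropy, each has a uniformly distributed direction. They are therefore interior to the cube except with exponentially small probability. Aborting in that event costs $o(1)$, because $\mathbb Ef(\hat x)^2\le1+Jd$.

Finally, generate the vectors $v_l$ by orthogonalizing independent Gaussian vectors. At fixed $d$, the finite difference version then converges almost surely to the exact version as its step tends to zero, since $f$ is $C^1$. Its expected value converges by dominated convergence. The budget $Jm(d+1)$ is eventually at most $n$. ∎

**Lemma 10** *On the cube, $V(n)\ge c\sqrt{\min(n,d)}$ for $n\ge2$, where $c>0$ depends only on the kernel. If $n\le e^d$ and $\alpha\to\infty$, then $V(n)\ge(1-o(1))\sqrt{d\ln\alpha}$.*

*Proof.* For the first claim, compute $\min(n-1,d)$ partial derivatives at the origin and move a distance $1/4$ along the resulting vector. The posterior mean there is $K(1/32)|\xi|/(4\sqrt{K(0)})$.

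For the second, fix a small $\eta>0$. Put $p=\lfloor\alpha/2\rfloor$ and $r^2=\eta^2p/K(0)$. Since $\alpha\le d/\ln d$, we have $r^2\le d/(16\ln d)$ for small $\eta$. Hence at least half of the sphere $|x|=r$ lies in the cube.

Choose a constant $r_0$ with $k(r_0^2/2)\le\eta$. Let $\mathcal X$ be a maximal $r_0$-separated subset of that part of the sphere. A cap of radius $r_0$ has normalized measure at most $(r_0/r)^{d-1}$, so
$$2\ln|\mathcal X|\ge(1-o(1))\,d\ln\alpha.$$

By (6) and Markov's inequality, $\|\phi^{\ge p}(x)\|^2\le K(0)r^2/p=\eta^2$ on the sphere. There, $\phi^{(l)}(x)$ is linear in $x^{\otimes l}$. So every $\phi(x)$, $x\in\mathcal X$, is within $\eta$ of a fixed subspace of dimension at most $D=d^p\le\sqrt n$.

Keep evaluating points of $\mathcal X$ whose posterior standard deviation exceeds $2\eta$. We bound their number by the determinant argument of DeVore et al. (2013). After $qD$ evaluations, with $q\ge2$ an integer, the Gram determinant exceeds $(4\eta^2)^{qD}$. Its largest $D$ eigenvalues sum to at most $qD$, and the others to at most $qD\eta^2$. By the arithmetic–geometric mean inequality, the determinant is at most $(eq)^D\eta^{2(q-1)D}$. Thus $4^q\eta^2\le eq$, and the procedure stops within $C_\eta\sqrt n\le n$ evaluations.

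Return the maximizer of the posterior mean $\mu$ on $\mathcal X$. By Sudakov–Fernique and the Gaussian maximal inequality,
$$\mathbb E\max_{\mathcal X}\mu\ge\mathbb E\max_{\mathcal X}f-\mathbb E\max_{\mathcal X}(f-\mu)\ge\big(\sqrt{1-\eta}-2\eta-o(1)\big)\sqrt{2\ln|\mathcal X|}.$$
Let $\eta\to0$. ∎

### A.6. Proofs of the main results

**Proof of Theorem 2.** The lower bounds follow from Lemmas 9 and 10. For $n\le d$, the upper bound is (5). For $n\ge d$, it remains to remove the support restriction from Lemmas 5 and 8.

Split $\varrho$ into its restriction to $[2^{-M},2^M)$ and its restrictions $\varrho_j$ to the remaining intervals $[2^j,2^{j+1})$. This writes $f$ as a sum of independent GPs. A policy for $f$ is a randomized policy for any one summand, with the others serving as its internal randomness. Hence $V^{\rm lin}$ is at most the sum of the optimal values of the summands. The infinite sum is justified by domination by $|\xi|$, as in (5).

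By (2), $\varrho_j$ has mass $O(2^{-a|j|})$. On $\mathbb R^d$, rescale space and amplitude to turn $\varrho_j$ into a probability measure on $[1,2]$. Lemma 5 with $j_0=0$ then bounds the total contribution of the $\varrho_j$ by
$$O(2^{-aM/2})\sqrt{d\ln(1+\alpha)}.$$
For the central summand, use Lemma 8 in part 1, noting that restricting $\varrho$ decreases $K$ and hence $A(R)$. In part 2, use Lemma 5, where $\Lambda=O(\ln(1+\alpha))$ and $\Lambda\sim\ln\alpha$ as $\alpha\to\infty$. Let $d\to\infty$, and then $j_0,M\to\infty$. ∎

**Evaluation of $A(R)$.** Let $y=\sqrt{k''}$ on $(0,t_*)$, and $y=\sqrt{K(t_*)/(R^2-t_*)}$ on $[t_*,R^2)$. For $R=\infty$, take $t_*=\infty$. By the definition of $t_*$, this function is feasible and its constraint is tight on $[0,t_*]$. It is nonincreasing, by the first-order condition at $t_*$ when $0<t_*<\infty$.

For any feasible $z$, put $Z(t)=\int_t^{R^2}z^2$. The measure $d(1/y)$ is nonnegative and supported in $[0,t_*]$, so
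$$\int\frac{z^2}y=\frac{Z(0)}{y(0+)}+\int Z\,d(1/y)\le\int\frac{y^2}y=\int y.$$
Thus $\int z\le\frac12\int(y+z^2/y)\le\int y$. This proves (4) and the formula for $A(\infty)$. The latter is finite because (2) gives $k''(t)=O(\min(t^{-1},t^{-2-a}))$. ∎

**Proof of Corollary 3.** The cube is covered by $(1+\sqrt d)^d$ unit balls. On each, the maximum of $f$ has mean at most $\sqrt{K(0)d}$ by Sudakov–Fernique, and is 1-sub-Gaussian about its mean. Hence $\mathbb E\max f\le(1+o(1))\sqrt{d\ln d}$. Theorem 2 with $n=\lfloor e^d\rfloor$ gives the reverse inequality.

For fixed $c\in(0,1)$ and $n=\lfloor\exp(d^c)\rfloor$, we have $\ln\alpha\sim c\ln d$, so $V(n)/\mathbb E\max f\to\sqrt c$. The claim follows because $V$ is nondecreasing. ∎
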